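\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Symmetrically Correlated Contents over a Gaussian Broadcast Channel: Near-Minimum Power with a Constant Factor More Cache, for Uncoded Placement or Caches of at Least One File}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A server delivers correlated files of rate $R$ over a Gaussian broadcast channel to $K$ users with caches of equal size $M$. Every subset of the files shares a subfile whose rate depends only on the size of the subset. For each $\epsilon\in(0,1/2]$, we construct a scheme whose power is at most $1+\epsilon$ times the minimum under uncoded placement, with no loss in rate or bandwidth. Its caches are larger by a factor $O(\epsilon^{-2}\log(1/\epsilon))$. The implied constant is large, but it does not depend on the numbers of users and files, the subfile rates, or the channel gains. The same guarantee holds against arbitrary coded placement when $M\ge R$. For $M<R$ it holds with a further factor $1+\ln(R/M)$ in cache size, whose order no uncoded scheme can improve in the worst case. Each user divides its cache according to the rank of its channel. Requiring all users to divide their uncoded caches in the same way costs a worst-case factor $\Theta(\log K)$ in cache size.
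\end{abstract}

\section{Introduction}
Memory at the receivers of a wireless network can replace energy at the transmitter. With \emph{coded caching} \cite{MN14,MN15}, contents stored in advance let one transmission serve users who want different files. Overlap among the files offers a second saving. Yang, Hassanzadeh, G\"und\"uz and Erkip \cite{YHGE18} asked how much power is needed to serve every demand over a Gaussian broadcast channel (BC) when both savings are available. They gave a superposition scheme and a lower bound for uncoded placement, and compared the two numerically. Their extended version \cite{YHGE19} adds a scheme with coded placement that meets this lower bound for small caches.

Optimality guarantees are known when either the correlation or the channel is removed. For an error-free shared link, two files with any number of users, and three files with two users, are treated in \cite{HTLE}. The subfile model comes from \cite{YG}. When all subfiles are shared by the same number of files, Wan \emph{et al.} \cite{WTJC} find the optimal load under uncoded placement for distinct demands and in several other cases. For independent files, the power problem is studied in \cite{AG}, and converse bounds for degraded BCs are given in \cite{BWY}. For independent files the delivery time over a Gaussian BC is also known within a factor $2.01$, in the high-power limit or up to an additive gap in the rates \cite{LZSE,JLEC}. However, power is exponential in the load, so a constant factor in load or delivery time leaves an unbounded factor in power.

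In this paper, we approximate the memory-power function of \cite{YHGE18} for all numbers of users and files, all subfile rates and all channel gains. We lose nothing in rate, a factor $1+\epsilon$ in power, and a factor depending only on $\epsilon$ in cache size. This holds under uncoded placement for every cache size, and under arbitrary placement when a cache can hold one file. It follows that, under uncoded placement and up to these factors, the $m$ weakest users can be served at their own optimal shared-link load for every $m$ at once, and joint cache-channel coding can do no better. We also show that the cache allocation of \cite{YHGE18}, which is the same at all users, cannot give such a guarantee.

We use several known ideas. These are the multicast messages of \cite{MN15}, their assignment to superposition layers as in \cite{AG,YHGE18}, and the chain of auxiliary variables of \cite{BWY,YHGE19}. The square-root allocation of memory, and the idea of using different numbers of caches for different popularity levels in one converse, are due to Hachem, Karamchandani and Diggavi \cite{HKD}. What is new is the rank-dependent placement, a converse that counts the uncached contents with coefficient exactly one, and a way to symmetrize unequal users that loses only a small fraction of the power.

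\textit{Notations:} We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $\ln^+x=\max\{\ln x,0\}$. The symbol $\log$ has base $2$, and $1$ counts as a power of two. We set $\binom ab=0$ for $a<b$. Rounding lengths to whole bits changes rates by $o(1)$ as the blocklength grows, and is ignored.

\section{System Model}\label{sec:model}
The server holds $N$ files $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\subseteq[N]\}$. The subfiles $\overline W_{\mathcal S}$ are independent, and $\overline W_{\mathcal S}$ consists of $nR_{|\mathcal S|}$ independent uniform bits. Those with $|\mathcal S|=\ell$ form the \emph{sublibrary} $L_\ell$. The rates of one file and of the whole library are
\[
R=\sum_{\ell=1}^N\binom{N-1}{\ell-1}R_\ell,\qquad \Lambda=\sum_{\ell=1}^N\binom N\ell R_\ell .
\]
Before the demands are known, user $k\in[K]$ stores a function $Z_k$ of the library of at most $nM$ bits, where $M>0$. It then requests $W_{d_k}$. The server sends $X^n$, a function of the library and of $\mathbf d=(d_1,\dots,d_K)$, with $\frac1n\sum_iX_i^2\le P$. User $k$ observes $h_kX^n$ in white Gaussian noise of unit variance, and decodes from this observation, $Z_k$ and $\mathbf d$. The gains satisfy $0<h_1^2\le\dots\le h_K^2$ and are known in both phases.

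\begin{Definition}
The \emph{memory-power function} $P^*(M)$ is the infimum of the powers at which the error probability can be made to vanish, for all users and demands, as $n\to\infty$. We write $P_u^*(M)$ for this infimum under \emph{uncoded placement}, where each $Z_k$ consists of library bits at fixed positions. We write $P_c^*(M)$ for the infimum under uncoded placement with a \emph{common allocation}: every user stores at most $nM_\ell$ bits of $L_\ell$, for some $M_\ell$ with $\sum_\ell M_\ell\le M$.
\end{Definition}
Thus $P^*\le P_u^*\le P_c^*$. The scheme of \cite{YHGE18} has a common allocation.

We lay the library out on $(0,\Lambda]$ in the order $L_N,\dots,L_1$, giving $L_\ell$ a left-open, right-closed interval of length $\binom N\ell R_\ell$. A subinterval of this interval is a \emph{slice}. It stands for the corresponding segment of \emph{every} subfile in $L_\ell$. For $x$ in the interval of $L_\ell$, put
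\[
p(x)=\frac\ell N,\qquad g_r(x)=1-\binom{N-r}{\ell}\Big/\binom N\ell\quad(0\le r\le N),
\]
and $g_r(x)=1$ for $r>N$. One file contains a fraction $p$ of a slice, and $r$ distinct files together contain a fraction $g_r$. The function $p$ is nonincreasing, $\int p=R$, and
\begin{equation}\label{eq:g}
g_r\ge1-(1-p)^r\ge1-e^{-pr}.
\end{equation}
For a finite union $E$ of slices let $F_E(r)=\int_Eg_r(x)\,dx$. We write $F(r)$ when $E$ is the whole library.

Let $w_m=h_m^{-2}-h_{m+1}^{-2}\ge0$, with $h_{K+1}^{-2}=0$, and define
\[
\Psi(D_1,\dots,D_K)=\sum_{m=1}^Kw_m\big(4^{D_m}-1\big).
\]
This function is nondecreasing in each argument.

\begin{proposition}[\cite{B73}]\label{prop:bc}
Consider messages of rates $\rho_1,\dots,\rho_K$, and let $D_m=\sum_{k\le m}\rho_k$. With superposition coding at any power above
\[
\sum_{k=1}^K\frac{4^{\rho_k}-1}{h_k^2}\prod_{i<k}4^{\rho_i}=\Psi(D_1,\dots,D_K),
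\]
each user $m$ can reliably decode messages $1,\dots,m$.
\end{proposition}
We call $D_m$ the \emph{cumulative load} at $m$.

\section{Main Results}
Both bounds use a sequence of \emph{windows} $I_j=(u_j,v_j]$. The window $I_j$ is the part of the library worth caching when there are about $2^j$ users, and $\lambda_j$ is the price of memory. Contents to its left are so widely shared that plain multicast is efficient. Contents to its right are requested too rarely.

\begin{Lemma}\label{lem:win}
Let $0<Q<\Lambda$. There are $\lambda_j>0$ and $0\le u_j<v_j\le\Lambda$ for $0\le j\le\lfloor\log K\rfloor$, all three nondecreasing in $j$, such that
\begin{align}
&p\ge1/\lambda_j\ \text{ on }(0,u_j], && p\le1/\lambda_j\ \text{ on }(u_j,\Lambda],\label{eq:w1}\\
&p\ge\lambda_j/4^j\ \text{ on }(0,v_j], && p\le\lambda_j/4^j\ \text{ on }(v_j,\Lambda],\label{eq:w2}\\
&\int_{I_j}\frac{dx}{s_j(x)}=Q, && \text{where } s_j=\max\big\{1,\sqrt{\lambda_j/p}\,\big\}.\label{eq:w3}
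\end{align}
\end{Lemma}
\begin{proof}
First replace $p$ by the strictly decreasing function $\theta(x)=p(x)e^{-\delta x}$, $\delta>0$. Let $V_j(\lambda)$ be the integral of $\min\{1,\sqrt{\theta/\lambda}\}$ over $\{\lambda4^{-j}\le\theta\le1/\lambda\}$. It is continuous and nonincreasing in $\lambda$. It equals $\Lambda$ at $\lambda=e^{-\delta\Lambda}/N$ and $0$ for $\lambda\ge2^j$. Let $\lambda_j$ be the largest solution of $V_j(\lambda)=Q$.

Since $V_{j+1}(4\lambda)\le V_j(\lambda)\le V_{j+1}(\lambda)$, we have $\lambda_j\le\lambda_{j+1}\le4\lambda_j$. Hence the length $u_j$ of $\{\theta>1/\lambda_j\}$ and the length $v_j$ of $\{\theta\ge\lambda_j4^{-j}\}$ are nondecreasing. Let $\delta\to0$ along a sequence on which all these numbers converge. The stated properties pass to the limit, where at the endpoints we use the left continuity of $p$.
\end{proof}
By \eqref{eq:w1} and \eqref{eq:w2},
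\begin{equation}\label{eq:s}
\lambda_j\le s_j\le\min\{2^j,1/p\}\quad\text{on }I_j .
\end{equation}

Fix an integer $J\ge2$ and set $Q=300JM$. If $Q\ge\Lambda$, put $D_m(M)=0$. Otherwise fix any windows as in Lemma~\ref{lem:win} and put
\begin{equation}\label{eq:D}
D_m(M)=F(m)-F_{I_j}(m)+6\lambda_jM,\qquad j=\lfloor\log m\rfloor .
\end{equation}
Define $P_W(M)=\Psi(D_1(M),\dots,D_K(M))$, and
\[
\widetilde M=M\big(1+\ln^+(R/M)\big),\qquad \kappa=9\cdot10^4\,J^2(12+\log J).
\]

\subsection{Lower Bound}
\begin{Theorem}\label{thm:lb}
For every system of Section~\ref{sec:model},
\[
P_u^*(M)\ge\Big(1-\frac1J\Big)P_W(M),\qquad P^*(M)\ge\Big(1-\frac1J\Big)P_W(\widetilde M).
\]
\end{Theorem}
The proof is in Section~\ref{sec:conv}.

\subsection{Upper Bound}
\begin{Theorem}\label{thm:ub}
For every system of Section~\ref{sec:model}, $P_u^*(\kappa M)\le P_W(M)$. The placement depends on the gains only through their order.
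\end{Theorem}
The proof is in Section~\ref{sec:scheme}. Take $J=1+\lceil1/\epsilon\rceil$. The two theorems say that one scheme, with caches $\kappa M$, needs power at most $(1+\epsilon)P_u^*(M)$. With caches $\kappa\widetilde M$ it needs at most $(1+\epsilon)P^*(M)$, and $\widetilde M=M$ when $M\ge R$. We have not optimized $\kappa$.

The bounds also reduce the Gaussian problem to the noiseless one.
\begin{Corollary}\label{cor}
Let $D_m^*(M)$ be the optimal worst-case load, under uncoded placement, of an error-free shared link with the same library and $m$ users. Let $\Phi(M)=\Psi(D_1^*(M),\dots,D_K^*(M))$. Then
\[
\Big(1-\frac1J\Big)\Phi(\kappa M)\le P_u^*(M)\le\Phi(M/\kappa).
\]
\end{Corollary}

\subsection{Two Logarithmic Factors}
The worst-case cost of a common allocation is a factor $\Theta(\log K)$ in memory, and no bounded increase in power removes it.
\begin{Theorem}\label{thm:common}
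(a) For every system of Section~\ref{sec:model}, $P_c^*\big(2(1+\ln K)M\big)\le P_u^*(M)$.

(b) For every $K=2^r$, $r\ge1$, and every $M>0$, there is a system with
\[
P_u^*(M)\le r,\qquad P_c^*(rM/400)\ge4^{M/1600}-1 .
\]
\end{Theorem}
The logarithm in $\widetilde M$ is needed in the same sense.
\begin{Theorem}\label{thm:coded}
For every $K\ge2$ and $M>0$, there is a system with $R/M=\binom{2K-2}{K-1}$ and $P_u^*(\widetilde M/6)\ge2^MP^*(M)$.
\end{Theorem}
Both theorems are proved in Section~\ref{sec:comp}.

\section{Rank-Dependent Caching with Superposition Coding}\label{sec:scheme}
Slices are treated separately. For each demand, the server assigns to each user some binary linear functions of the library and applies Proposition~\ref{prop:bc}. User $m$ thus obtains everything assigned to users $1,\dots,m$. Loads on a slice are measured as fractions of its length. We use two rules.

\emph{Removing dependencies.} The server goes through the assigned bits from the weakest user to the strongest, and omits every bit that is a linear combination of earlier ones. So if all bits of a slice assigned to users $1,\dots,m$ are functions of $W_{d_1},\dots,W_{d_m}$, the cumulative load at $m$ is at most $g_m$. A user is served \emph{directly} if it is assigned all bits of its file in the slice.

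\emph{Group multicast} \cite{MN15,AG}. Let $\mathcal G$ be a group of consecutive users and let $0<q\le1$. Split each subfile segment in the slice into packets indexed by $\mathcal T\subseteq\mathcal G$, of relative length $q^{|\mathcal T|}(1-q)^{|\mathcal G|-|\mathcal T|}$. Packet $\mathcal T$ is stored by the users in $\mathcal T$, so each member stores a fraction $q$ of the slice.

Suppose each member needs segments that make up at most a fraction $f$ of the slice. For each nonempty $\mathcal U\subseteq\mathcal G$ and each $k\in\mathcal U$, concatenate the packets with index $\mathcal U\setminus\{k\}$ needed by $k$. XOR these strings over $k\in\mathcal U$, padding with zeros, and assign the result to the weakest user of $\mathcal U$. Each $k\in\mathcal U$ obtains this message and has stored all its terms but its own. Hence all members recover what they need. Summing over the sets $\mathcal U$ whose weakest user is the $i$th member shows that this member is assigned a load of at most
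\begin{equation}\label{eq:group}
f(1-q)^i .
\end{equation}
The whole group is assigned at most $f(1/q-1)$.

\subsection{Motivating Example}\label{sec:ex}
Let $K=2^r$ and $N=4K$. For $i\in[r]$, let \emph{level} $i$ be the sublibrary $L_{2^{r-i}}$, with length $2^{i-2}M$. On it $p=p_i=2^{-i-2}$. All other sublibraries are empty.

$\circ$ \textbf{Placement Phase:} The users in $[2^{i-1}+1:2^i]$ form a group for level $i$, with $q=\min\{1,2^{2-i}\}$. They store nothing else, so memory $M$ suffices.

$\circ$ \textbf{Delivery Phase:} On level $i$, this group uses group multicast and all other users are served directly. At $m=2^i$, the cumulative load on level $i$ is at most $2^{i-1}p_i+2^{i-2}p_i=3/16$, whereas $g_m\ge1-e^{-1/4}\ge7/32$. On every other level it is at most $g_m$, by the first rule. The total cumulative load at $2^i$ is therefore at most
\begin{equation}\label{eq:ex}
F(2^i)-2^iM/128 .
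\end{equation}
This saving holds for all $i$ at once, although each user caches at most one level. We show in Section~\ref{sec:comp} that a common allocation needs memory of order $rM$ to match it.

\subsection{Proposed Scheme}
We now prove Theorem~\ref{thm:ub}. If $Q\ge\Lambda$, every user stores the library. Otherwise let $\gamma=150J$, and cut the library into slices at the sublibrary boundaries and at all $u_j$ and $v_j$. A slice in no window is not cached, and all users are served directly on it. By monotonicity, any other slice lies in $I_j$ exactly for $j$ in some range $[j_0:j_1]$.

\subsubsection{\bf Placement Phase}
For such a slice, let $t_j$ be the largest power of two not exceeding $\max\{1,s_j/\gamma\}$. Then $t_j$ is nondecreasing in $j$, and $t_j>s_j/(2\gamma)$. Put
\[
a=t_{j_0}-1,\qquad b=\min\{K,2^{j_1+1}-1\}.
\]
By \eqref{eq:s}, $a<2^{j_0}$. Give each user $k\in[a+1:b]$ the number $t=t_{\max\{j_0,\lfloor\log k\rfloor\}}$. Users with the same number $t$ form a group with $q=1/t$. The remaining users do not cache the slice.

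To bound the memory of user $k$, let $j=\lfloor\log k\rfloor$. A slice cached by $k$ either lies in $I_j$ or has $j_0>j$. The cached fraction is at most $2\gamma/s_j$ in the first case and $2\gamma/s_{j_0}$ in the second. In the second case the slice lies to the right of $v_{j_0-1}$, so \eqref{eq:w2} gives
\[
2^{j_0-1}\le s_{j_0}<2\gamma t_{j_0}\le2\gamma k<\gamma2^{j+2}.
\]
Thus only windows with index in $[j,\,j+3+\log\gamma)$ are charged. By \eqref{eq:w3}, each contributes at most $2\gamma Q$. The total is at most $2\gamma Q(4+\log\gamma)\le\kappa M$.

\subsubsection{\bf Delivery Phase}
Users outside $[a+1:b]$ are served directly. The members of a group obtain everything sent to users $1,\dots,a$, and receive the rest of their demands by group multicast. We bound the cumulative load of the slice at $m$, for an arbitrary demand.

\emph{Case 1: $m\le a$ or $m>b$.} The first rule bounds the load by $g_m$.

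\emph{Case 2: $a<m<2^{j_0}$.} Here $m=a+i$ is the $i$th member of the first group. If $t_{j_0}=1$, then $a=0$, $q=1$, and the load is zero. Otherwise $t_{j_0}\le s_{j_0}/\gamma\le1/(\gamma p)$, so $q\ge2p$ and $a\le N/2$.

Suppose that the slice belongs to $L_\ell$ and that the first $a$ users request $a'$ distinct files. Their load is $g_{a'}$. The rest of the slice is indexed by the $\ell$-subsets of the other $N-a'$ files, and each of these files contains a fraction $p'=\ell/(N-a')\le2p\le q$ of it. By \eqref{eq:group}, and by \eqref{eq:g} applied to this smaller library, the load is at most
\[
g_{a'}+(1-g_{a'})\,p'\sum_{k=1}^i(1-q)^k
\le g_{a'}+(1-g_{a'})\big(1-(1-p')^i\big)\le g_{a'+i}\le g_m .
\]

\emph{Case 3: $2^{j_0}\le m\le b$.} This is exactly the case in which the slice lies in $I_j$ for $j=\lfloor\log m\rfloor$. The groups that meet $[m]$ have distinct numbers $t\in\{1,2,4,\dots,t_j\}$. The load is therefore at most
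\[
pa+p\sum_t(t-1)\le3p(t_j-1)\le\frac{3\lambda_j}{\gamma s_j}.
\]
For the last step, note that $t_j>1$ implies $t_j\le s_j/\gamma$ and $ps_j=\lambda_j/s_j$.

Integrating over the library, the cumulative load at $m$ is at most
\[
F(m)-F_{I_j}(m)+3\lambda_jQ/\gamma=D_m(M).
\]
There are finitely many demands, so Proposition~\ref{prop:bc} proves Theorem~\ref{thm:ub}. \hfill$\square$

\section{Proof of the Lower Bound}\label{sec:conv}
Fix a sequence of codes with memory $M$, power $P$ and vanishing error probability. Let $M'=M$ for the first claim of Theorem~\ref{thm:lb}, where the placement is uncoded, and $M'=\widetilde M$ for the second. The windows are those for $Q=300JM'$. We may assume $Q<\Lambda$.

\subsection{From Power to Entropies}
Start from the order $1,\dots,K$. Choose some disjoint intervals of users, called \emph{shuffled blocks}, and permute each uniformly at random. Independently, put the files in uniformly random order. The user in position $k$ requests the $k$th file, or the first file if $k>N$. Call its file $W_{(k)}$. Let $W^{(k)}$ and $Z^{(k)}$ collect the files and the caches of the first $k$ positions. Define
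\[
\Gamma(m)=\frac1n\sum_{k=1}^m\mathbb E\,H\big(W_{(k)}\mid Z^{(k)},W^{(k-1)}\big),
\]
where $\mathbb E$ averages over the two orders. Call $m$ a \emph{cut} if no shuffled block contains both $m$ and $m+1$. The next lemma combines the arguments of \cite{B74} and \cite{BWY}.

\begin{Lemma}\label{lem:epi}
For every set $\mathcal M$ of cuts, $P\ge\sum_{m\in\mathcal M}w_m(4^{\Gamma(m)}-1)-o(1)$.
\end{Lemma}
\begin{proof}
Fix both orders. Put $c_k=h_b^{-2}$ if position $k$ lies in a shuffled block ending at $b$, and $c_k=h_k^{-2}$ otherwise. Put $c_{K+1}=0$. Let $Y_k$ be $X^n$ plus white Gaussian noise of variance $c_k$. The user in position $k$ can simulate its observation from $Y_k$. With $U_k=(Z^{(k)},W^{(k)})$, Fano's inequality gives
\[
H(W_{(k)}\mid Z^{(k)},W^{(k-1)})-o(n)\le I(U_k;Y_k\mid U_{k-1})=:n\rho_k .
\]
Let $\mathsf N(Y|U)=2^{2h(Y|U)/n}/(2\pi e)$, where $h(\cdot|\cdot)$ is differential entropy. Put $P_k=\mathsf N(Y_k|U_{k-1})-c_k$ and $P_{K+1}=0$. Then $P_1\le P$. The sequence $c_k$ is nonincreasing, so the conditional entropy power inequality gives $\mathsf N(Y_k|U_k)\ge P_{k+1}+c_k$. Hence $P_k\ge4^{\rho_k}P_{k+1}+c_k(4^{\rho_k}-1)$. Iterating,
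\[
P\ge\sum_{m=1}^K(c_m-c_{m+1})\big(4^{\rho_1+\dots+\rho_m}-1\big).
\]
All terms are nonnegative, and $c_m-c_{m+1}\ge w_m$ at a cut. Keep the terms in $\mathcal M$, average over the orders, and use Jensen's inequality.
\end{proof}

For a finite union $E$ of slices, define $\Gamma_E(m)$ like $\Gamma(m)$, but condition every entropy also on the collection $W_{\bar E}$ of all library bits outside $E$. If $A,B,E$ are disjoint, then
\begin{equation}\label{eq:super}
\Gamma(m)\ge\Gamma_A(m)+\Gamma_B(m)+\Gamma_E(m).
\end{equation}
To see this, expand each entropy by the chain rule over the parts of $W_{(k)}$ in $A$, $B$ and $E$, and condition each term on all bits outside its part.

For a given $E$, put
\[
z(k,r)=\tfrac1n\,\mathbb E\,H(Z^{(k)}\mid W^{(r)},W_{\bar E})\in[0,kM],\qquad \psi(k,r)=F_E(r)+z(k,r).
\]
Here $W^{(r)}$ denotes the first $\min\{r,N\}$ files, for any integer $r\ge0$. The increment $\psi(k,r)-\psi(k,r-1)$ equals $\frac1n\mathbb E H(W^{(r)}\mid Z^{(k)},W^{(r-1)},W_{\bar E})$. It is nonnegative. It is nonincreasing in $r$, because the order of the files is uniform and conditioning reduces entropy. So $\psi(k,\cdot)$ is nondecreasing and concave. Conditioning on more caches also gives
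\begin{equation}\label{eq:inc}
\Gamma_E(k)-\Gamma_E(k')\ge\psi(k,k)-\psi(k,k'),\qquad 0\le k'<k .
\end{equation}

Under uncoded placement there is an exact expression. Let $\tau$ be the first position that stores a given bit, with $\tau=\infty$ if there is none. The bit contributes exactly when it is first requested at a position $k\le m$ with $k<\tau$. Thus
\begin{equation}\label{eq:unc}
\Gamma_E(m)=\frac1n\,\mathbb E\sum_{\text{bits in }E}g_{\min\{m,\tau-1\}} .
\end{equation}
For each order, at most $nM$ bits have any given finite value of $\tau$.

\subsection{Contents Outside the Window}
For the next two lemmas fix $m$, and let $j=\lfloor\log m\rfloor$ and $\lambda=\lambda_j$.

\begin{Lemma}\label{lem:out}
Let $A=(0,u_j]$ and $B=(v_j,\Lambda]$. For any choice of shuffled blocks,
\[
\Gamma_A(m)\ge F_A(m)-2\lambda M',\qquad \Gamma_B(m)\ge F_B(m)-4\lambda M .
\]
\end{Lemma}
\begin{proof}
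For the first bound assume $A\ne\emptyset$. Then $p\ge1/\lambda$ on $A$, and $\lambda\ge1$. Under uncoded placement, \eqref{eq:g} and \eqref{eq:unc} give
\begin{equation}\label{eq:pop}
F_A(m)-\Gamma_A(m)\le M\sum_{\tau\ge1}(1-1/\lambda)^{\tau-1}=\lambda M .
\end{equation}
For arbitrary placement let $k=\min\{m,\lceil\lambda\ln^+(R/M)\rceil\}$. By \eqref{eq:inc},
\[
\Gamma_A(m)\ge\Gamma_A(k)\ge F_A(k)-kM\ge F_A(k)-\lambda\widetilde M .
\]
The length of $A$ is at most $\lambda\int_Ap\le\lambda R$. So if $k<m$, then $F_A(m)-F_A(k)\le\lambda Re^{-k/\lambda}\le\lambda M$. This proves the first bound.

For the second, let $\xi_1,\xi_2,\dots$ be the independent bits in $B$. For any index set $T$ and any $Z$, independence gives
\[
I(\xi_T;Z\mid W_{\bar B})\le\sum_{i\in T}I(\xi_i;Z\mid\xi_1,\dots,\xi_{i-1},W_{\bar B}).
\]
The same sum over all $i$ is at most $H(Z)$. Take $Z=Z^{(m)}$ and let $T$ index the bits of $B$ in $W^{(m)}$. Given the order of the users, each bit is in $T$ with probability at most $mp\le m\lambda/4^j$. By \eqref{eq:inc},
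\[
\Gamma_B(m)\ge F_B(m)-\tfrac1n\,\mathbb E\,I(W^{(m)};Z^{(m)}\mid W_{\bar B})\ge F_B(m)-\frac{m\lambda}{4^j}\,mM .
\]
Finally, $m<2^{j+1}$.
\end{proof}

\subsection{Contents Inside the Window}
Define the \emph{mass} $\mu_j(E)=\int_{E\cap I_j}dx/s_j(x)$. Call $E\subseteq I_j$ \emph{covered} if there are powers of two $a\le b\le2^j$ such that $a/2\le s_j\le2b$ on $E$, and either $a=b$ or $[a+1:b]$ is a shuffled block. The next lemma charges the memory only once for a covered set, however many scales it spans. Its telescoping step follows the idea of \cite{HKD}.

\begin{Lemma}\label{lem:in}
If $E$ is covered, then $\Gamma_E(m)\ge\lambda\big(\tfrac4{15}\mu_j(E)-\tfrac43M\big)$.
\end{Lemma}
\begin{proof}
Extend $g_r$, $F_E$, $z$ and $\psi$ to real $r\ge0$ by linear interpolation. Concavity of $\psi$ is preserved. So is the bound $g_r\ge1-e^{-pr}$, because $(1-p)^{\lfloor r\rfloor}(1-p(r-\lfloor r\rfloor))\le e^{-pr}$.

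Let $k_0$ be the least power of two with $k_0\ge\max\{a,\lambda\}$. Let $k_i=2^ik_0$, for $i\ge0$, run up to $\max\{k_0,b\}$. By \eqref{eq:s}, all $k_i\le2^j\le m$. Put $r_i=k_i^2/\lambda\ge k_i$ and $k_{-1}=r_{-1}=0$. By concavity, the slope of $\psi(k_i,\cdot)$ over $[k_{i-1},k_i]$ is at least its slope over $[r_{i-1},r_i]$. Also,
\[
\frac{k_i-k_{i-1}}{r_i-r_{i-1}}=\frac{\lambda}{k_i+k_{i-1}}\ge\frac{2\lambda}{3k_i}.
\]
Summing \eqref{eq:inc} over $i$, we get
\begin{equation}\label{eq:two}
\Gamma_E(m)\ge\frac{2\lambda}3\left[\sum_i\frac{F_E(r_i)-F_E(r_{i-1})}{k_i}-\sum_i\frac{z(k_i,r_{i-1})-z(k_i,r_i)}{k_i}\right].
\end{equation}

Consider the second sum. If it has more than one term, then $[a+1:b]$ is a shuffled block. For $a\le k\le b/2$, the set of users in positions $[a]\cup[k+1:2k-a]$ then has the same distribution as the set in positions $[k]$. Together these two sets miss only $a$ of the first $2k$ positions. Subadditivity of entropy gives $z(2k,r)\le2z(k,r)+aM$. So the second sum is at most
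\[
\frac{z(k_0,0)}{k_0}+\sum_{i\ge1}\left[\frac{z(k_i,r_{i-1})}{k_i}-\frac{z(k_{i-1},r_{i-1})}{k_{i-1}}\right]
\le M+\sum_{i\ge1}\frac{aM}{k_i}\le2M .
\]

The weights $1/k_i$ decrease, so the first sum is at least $\int_E\max_i(g_{r_i}/k_i)\,dx$. Fix $x\in E$ and write $s=s_j(x)$. Since $a\le2s$ and $\lambda\le s$, we have $k_0\le2s$. The last $k_i$ is at least $b\ge s/2$. Hence $y=k_i/s$ lies in $[1/2,2]$ for some $i$. As $pr_i\ge y^2$,
\[
\frac{g_{r_i}}{k_i}\ge\frac{1-e^{-y^2}}{ys}\ge\frac{y}{(1+y^2)s}\ge\frac2{5s}.
\]
The first sum is thus at least $\frac25\mu_j(E)$. Substitute both bounds in \eqref{eq:two}.
\end{proof}

\subsection{Choosing the Blocks}
Shuffling a block strengthens Lemma~\ref{lem:in}, but it removes the terms inside the block from Lemma~\ref{lem:epi}. The next lemma balances these effects for all $m$ at once. Put $\eta=50M'$, so that $Q=6J\eta$.

\begin{Lemma}\label{lem:blocks}
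There are $J$ choices of shuffled blocks with the following property. For every $m\in[K]$, in at least $J-1$ of them, $m$ is a cut and $I_j$, $j=\lfloor\log m\rfloor$, has a covered subset of mass at least $\eta$.
\end{Lemma}
\begin{proof}
Since $u_j$ and $s_j$ are nondecreasing in $j$,
\begin{equation}\label{eq:mono}
\mu_j(E)\le\mu_{j'}(E)\quad\text{if } j'\le j\text{ and }E\subseteq(0,v_{j'}].
\end{equation}
Put $\beta_0=0$. Recursively, let $\beta_t$ be the least window index $j'>\beta_{t-1}$ with $\mu_{j'}((v_{\beta_{t-1}},v_{j'}])\ge2\eta$, and stop when there is none. Let block $t$ be $[2^{\beta_{t-1}}+1:2^{\beta_t}]$, and let $E_t=(v_{\beta_{t-1}},v_{\beta_t}]$. Choice $\nu\in[J]$ shuffles the blocks with $t\equiv\nu\pmod J$.

Fix $m$, and let $i$ be the largest index with $\beta_i\le j$. Only block $i+1$ can contain both $m$ and $m+1$. So $m$ is a cut in each of the $J-1$ choices with $\nu\not\equiv i+1$. We find a covered set in each of them.

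Call a subset of $I_j$ \emph{narrow} if $s\le s_j\le2s$ on it for some $s\in[1,2^j]$. A narrow set is always covered: take $a=b$ to be the power of two in $[s,2s)$. We may therefore assume that every narrow set has mass less than $\eta$.

For $1\le t\le i$, split $E_t$ at $v_{\beta_t-1}$. The left part has $\mu_j$-mass less than $2\eta$, by the minimality of $\beta_t$ and \eqref{eq:mono}. On the right part, \eqref{eq:w2} gives
\[
\lambda_{\beta_t}4^{-\beta_t}\le p\le\lambda_{\beta_t-1}4^{1-\beta_t}\le4\lambda_{\beta_t}4^{-\beta_t},
\]
so its intersection with $I_j$ is narrow. Hence $\mu_j(E_t)<3\eta$. The maximality of $i$ gives $\mu_j((v_{\beta_i},v_j])<2\eta$. The set $\{x\in I_j:s_j(x)\le2\}$ is also narrow.

Let $\beta=\beta_{\max\{0,\,i-J+1\}}$ and $O=\{x\in I_j:x\le v_\beta,\ s_j(x)>2\}$. The preceding bounds give
\begin{equation}\label{eq:old}
\mu_j(O)>Q-3(J-1)\eta-2\eta-\eta=Q/2 .
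\end{equation}
Note that $O\subseteq I_\beta$, and that $s_0=1$ on $I_0$. If $\beta=0$ or $\lambda_j\ge4\lambda_\beta$, then $s_j\ge2s_\beta$ on $O$. This would give $\mu_j(O)\le Q/2$, contrary to \eqref{eq:old}. Hence $i\ge J$ and $\lambda_j<4\lambda_\beta$. Also $u_j<v_\beta$, since $O$ is nonempty.

Given $\nu\not\equiv i+1$, pick $t\in[i-J+2:i]$ with $t\equiv\nu$. Then $E_t\subseteq(v_\beta,v_j]\subseteq I_j$. Since $\lambda_j<4\lambda_{\beta_t}$, we have $s_j\le2s_{\beta_t}$, and so $\mu_j(E_t)\ge\mu_{\beta_t}(E_t)/2\ge\eta$. On $E_t$, \eqref{eq:w2} gives
\[
2^{\beta_{t-1}}\le s_{\beta_{t-1}}\le s_j\le2s_{\beta_t}\le2\cdot2^{\beta_t}.
\]
Block $t$ is shuffled, so $E_t$ is covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Fix $m$ and one of its $J-1$ choices from Lemma~\ref{lem:blocks}. By \eqref{eq:super} and Lemmas~\ref{lem:out} and~\ref{lem:in},
\begin{equation}\label{eq:final}
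\Gamma(m)\ge F(m)-F_{I_j}(m)+\lambda_jM'\Big(-2-4+\frac{40}3-\frac43\Big)=D_m(M').
\end{equation}
Apply Lemma~\ref{lem:epi} to each of the $J$ choices and add. Every $m$ is counted $J-1$ times, so $JP\ge(J-1)P_W(M')-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The messages that our scheme assigns to users $1,\dots,m$, with the other demands fixed arbitrarily, form a shared-link code for these users. So $D_m^*(\kappa M)\le D_m(M)$.

Conversely, take a shared-link code for $m$ users, with message $X$, and a choice of blocks given by Lemma~\ref{lem:blocks} for this $m$. The proof of \eqref{eq:final} involves only the caches of users $1,\dots,m$. By Fano's inequality,
\[
n\Gamma(m)-o(n)\le\mathbb E\sum_{k\le m}I(U_k;X\mid U_{k-1})\le\mathbb E\,H(X).
\]
So $D_m(M)\le D_m^*(M)$, which is trivial when $Q\ge\Lambda$. Thus $\Phi(\kappa M)\le P_W(M)\le\Phi(M)$ for every $M$, and Theorems~\ref{thm:lb} and~\ref{thm:ub} apply.
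\end{proof}

\section{Comparison of Placement Classes}\label{sec:comp}
In this section no block is shuffled, so every $m$ is a cut.

\begin{proof}[Proof of Theorem~\ref{thm:common}(a)]
Take a reliable sequence of uncoded codes with memory $M$ and power $P$. Let $ny_{\ell,\tau}$ be the number of bits of $L_\ell$ first stored by user $\tau\in[K]\cup\{\infty\}$. Pass to a subsequence on which the $y_{\ell,\tau}$ converge, and cut $L_\ell$ into slices with the limiting lengths. For each finite $\tau$, these slices have total length at most $M$.

We serve each slice with cumulative loads at most $g_{\min\{m,\tau-1\}}$, while all users cache the same fraction of it, at most $2/\tau$. By \eqref{eq:unc} and Lemma~\ref{lem:epi}, the power needed is then at most $P$. The memory is at most $\sum_{\tau\le K}2M/\tau\le2(1+\ln K)M$.

A slice with $\tau=\infty$ is served directly, and one with $\tau\le2$ is stored in full. Otherwise all $K$ users form one group with some $q\ge p$. By \eqref{eq:g} and \eqref{eq:group}, the cumulative load at $m$ is then at most $g_m$. It remains to make the total load at most $g_{\tau-1}$.

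If $(\tau-1)p\le1$, take $q=2/\tau\ge p$. The total load is at most
\[
p(\tau/2-1)\le(\tau-1)p/2\le1-e^{-(\tau-1)p}\le g_{\tau-1}.
\]
If $(\tau-1)p>1$, use $q=\min\{1,2p\}$ on a fraction $\alpha=2(1-p)^{\tau-1}<1$ of the slice, and serve the rest directly. The total load is at most $\alpha/2+1-\alpha\le g_{\tau-1}$. The cached fraction is at most $4p(1-p)^{\tau-1}\le\frac4\tau(1-\frac1\tau)^{\tau-1}\le\frac2\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}(b)]
Use the library of Section~\ref{sec:ex}, and let
\[
\delta_i=\min_{i\le i'\le r}\big(F(2^{i'})-2^{i'}M/128\big).
\]
This sequence is nondecreasing. By \eqref{eq:ex}, $\delta_i$ bounds the cumulative load of the example at $2^i$, so $\delta_i\ge0$. Set $h_k^2=4^{\delta_i}$ for $2^{i-1}<k\le2^i$, and $h_1=h_2$. Only the weights $w_{2^i}\le4^{-\delta_i}$, $i\in[r]$, can be nonzero. Hence $P_u^*(M)\le r$.

Now let a common allocation give memory $M_i$ to level $i$, with $\sum_iM_i\le rM/400$. The first $k$ users store at most $nkM_i$ bits of level $i$. On this level, $\sum_{k\le m}k(g_k-g_{k-1})$ is at most $m^2p_i$. It is also at most $\sum_{k\ge0}(1-g_k)\le1/p_i$. So \eqref{eq:unc} gives, for $m=2^j$,
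\[
F(m)-\Gamma(m)\le\sum_iM_i\min\{m^2p_i,1/p_i\}=m\sum_iM_i2^{-|j-i-2|}.
\]
The last sum has average at most $3M/400$ over $j\in[r]$. For some $j$, therefore,
\[
\Gamma(2^j)\ge\delta_j+2^jM\Big(\frac1{128}-\frac3{400}\Big)\ge\delta_j+\frac M{1600}.
\]
Since $\Gamma$ is nondecreasing, Lemma~\ref{lem:epi} with $\mathcal M=[2^j:K]$ gives
\[
P+o(1)\ge4^{-\delta_j}\big(4^{\Gamma(2^j)}-1\big)\ge4^{M/1600}-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coded}]
Let $N=2K-1$ and let all gains be $1$. Let $R_K=M$ be the only nonzero subfile rate. Then $R/M=\binom{2K-2}{K-1}\le4^{K-1}$, so $\widetilde M/6\le KM/4$. Any $K$ distinct files contain the whole library, and $p>1/2$. With uncoded caches of size $KM/4$, the computation in \eqref{eq:pop} gives $\Gamma(K)\ge\Lambda-KM/2$. Hence
\[
P_u^*(\widetilde M/6)\ge4^{\Lambda-KM/2}-1 .
\]

The coded scheme combines cached parities, as in \cite{CFL}, with the retrieval of linear functions, as in \cite{WSJTC}. View the subfiles as vectors over a large field of characteristic two. Form $K$ parities with a Vandermonde matrix in which any $K$ columns are independent. Cut each parity into $K$ equal pieces. User $k$ stores the $k$th piece of every parity, which takes memory $M$.

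Choose a set $\mathcal D$ of $K$ files containing all requests. For each $i\in\mathcal D$, exactly one subfile $V_i=\overline W_{\mathcal S}$ has $\mathcal S\cap\mathcal D=\{i\}$. The server sends all subfiles except these $K$, so user $k$ lacks only $V_{d_k}$. Some linear combination $T_i$ of the parities equals $V_i$ plus a combination of transmitted subfiles. User $k$ knows the $k$th piece of every $T_i$. For each pair $\{k,k'\}$, the server sends piece $k'$ of $T_{d_k}$ plus piece $k$ of $T_{d_{k'}}$. Each user then recovers $T_{d_k}$, and hence $V_{d_k}$.

The load is $\Lambda-KM+\binom K2M/K=\Lambda-(K+1)M/2$. Therefore
\[
2^MP^*(M)\le2^M\big(4^{\Lambda-(K+1)M/2}-1\big)\le4^{\Lambda-KM/2}-1.\qedhere
\]
\end{proof}

\section{Conclusions}
For symmetrically correlated contents and equal caches, we have determined the memory-power function of the Gaussian BC to within a factor $1+\epsilon$ in power and a factor $O(\epsilon^{-2}\log(1/\epsilon))$ in cache size. The result covers uncoded placement at every cache size, and arbitrary placement for caches of at least one file. Superposition coding suffices, provided that the cache allocation varies with the rank of the user.

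The constant $\kappa$ is too large for numerical use, and for systems of practical size Theorem~\ref{thm:common}(a) gives the smaller factor. For coded placement with $M\ll R$, a gap of order $\ln(R/M)$ in cache size remains. Theorem~\ref{thm:coded} shows that closing it requires a scheme with coded placement.

\end{document}
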